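# THE SHARP DELAY CONDITION FOR SOLVING A FAMILY OF SPLIT EQUILIBRIUM PROBLEMS BY VISCOSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity scheme for a common solution of $N$ split equilibrium problems, finitely many variational inclusions and a fixed point problem in Hilbert spaces. Each step treats one split problem, and each split problem is treated at least once in the $g_n$ steps that begin with step $n$. Suppose that the viscosity weights $\epsilon_n$ decrease to zero with divergent sum, that the resolvent parameters are bounded away from zero, and that the steps are uniformly averaged. We prove strong convergence whenever $\sup_n\epsilon_ng_n^2<\infty$. If $N\ge3$ and the sequences $n\epsilon_n$ and $g_n$ are nondecreasing, this condition is also necessary. When it fails, there are monotone equilibrium problems in $\ell^2$ and an admissible order for which the iterates do not even converge weakly. Under the same hypotheses, the exact condition for $N=2$ is $\epsilon_ng_n\to0$. The construction also gives three firmly nonexpansive mappings with a common fixed point that have an unrestricted product which does not converge weakly.

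2020 Mathematics Subject Classification. 47H05; 47H09; 47J25; 49J40.

Key words and phrases. split equilibrium problems; viscosity approximation; control sequence; firmly nonexpansive mapping; Hilbert spaces.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be nonempty closed convex sets. A mapping $\mathcal S$ is *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $\|\mathcal Sx-\mathcal Sy\|^2\le\langle\mathcal Sx-\mathcal Sy,x-y\rangle$ for all $x,y$. We write $Fix(\mathcal S)$ for its fixed point set.

The *equilibrium problem* for $\mathcal F:\mathcal C\times\mathcal C\to\mathbb R$ has the solution set
$$EP(\mathcal F)=\{z\in\mathcal C:\mathcal F(z,y)\ge0\text{ for all }y\in\mathcal C\}.$$
Combettes and Hirstoaga [7] approximated its points by means of the resolvent $\mathcal T_r^{\mathcal F}$. The *variational inclusion* $0\in\mathcal Bz+\mathcal Mz$, with solution set $I(\mathcal B,\mathcal M)$, is treated similarly through $\mathcal J_{\mathcal M,\lambda}=(I+\lambda\mathcal M)^{-1}$. In the *split equilibrium problem*, studied by Kazmi and Rizvi [13], the image of a point of $EP(\mathcal F)$ under a bounded linear operator must solve a second equilibrium problem.

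Deepho [8] considered $N$ split problems together with $N'$ inclusions and a fixed point problem. Her scheme is based on the viscosity method of Moudafi [17] and of Marino and Xu [16], and it has the form
$$
\begin{cases}
u_n=\mathcal T^{\mathcal F}_{r_n}\big(I-\gamma\mathcal A_{i_n}^*(I-\mathcal T^{\mathcal F_{i_n}}_{r_n})\mathcal A_{i_n}\big)z_n,\\
\bar z_n=\mathcal J_{\mathcal M_{N'},\lambda_{N',n}}(I-\lambda_{N',n}\mathcal B_{N'})\cdots\mathcal J_{\mathcal M_1,\lambda_{1,n}}(I-\lambda_{1,n}\mathcal B_1)u_n,\\
z_{n+1}=\epsilon_n\xi f(z_n)+\sigma_nz_n+((1-\sigma_n)I-\epsilon_n\mathcal D)\mathcal S_n\bar z_n.
\end{cases}\tag{1.1}
$$
No rule for choosing the index in the first line is given in [8]. Some rule is needed, because a problem that is never used cannot influence the limit. We have therefore written $i_n$, and we call $(i_n)$ the *control*. We say that the control has *delay* $(g_n)$, where the $g_n\ge N$ are integers, if
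$$\{i_n,i_{n+1},\dots,i_{n+g_n-1}\}=\{1,\dots,N\}\quad\text{for all }n.\tag{1.2}$$
How large may the delay be?

For Halpern's iteration [10], cyclic control was treated by Bauschke [2]. More flexible selection methods, including almost cyclic controls, were developed by Hirstoaga [11] and Cegielski [5]. The strong convergence theorems known to us for prescribed controls use each operator at bounded intervals. Controls that depend on the residuals, as in the recent work [6], are a different matter.

Without the viscosity term, Tseng [18] studied growing delays. In that setting every order gives weak convergence for projections onto finitely many subspaces (Amemiya and Ando [1]), and for projections onto three convex sets with a common point (Dye and Reich [9]). Strong convergence can fail for three subspaces [14, 15].

Two thresholds suggest themselves for (1.1). If $\epsilon_ng_n$ is not small, the viscosity term has time to pull the iterates away from a neglected problem. If $\epsilon_ng_n^2$ is small, the iterates hardly move during a typical window (1.2), and one expects the classical arguments to apply. We determine the exact condition. Under the parameter conditions (C1)–(C3) of Section 2, and for nonincreasing $\epsilon_n$, we prove the following.

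1. If $\sup_n\epsilon_ng_n^2<\infty$, then (1.1) converges strongly. The supremum need not be small.
2. Suppose that $n\epsilon_n$ and $g_n$ are nondecreasing and that $N\ge3$. Then $\sup_n\epsilon_ng_n^2<\infty$ is necessary for convergence for all problems and all controls with delay $(g_n)$.
3. Under the same monotonicity assumptions, the necessary and sufficient condition for $N=2$ is $\epsilon_ng_n\to0$.

For $\epsilon_n=1/(n+1)$, the permissible nondecreasing delays are thus exactly $o(n)$ for two problems and exactly $O(\sqrt n)$ for three or more. As a by-product, the theorem of Dye and Reich does not extend from three projections to three firmly nonexpansive mappings.

The sufficiency proof passes to a curve of weak limits and shows that a rectifiable curve of this kind can move only by increasing its norm. Comparing successive weak limits is an idea from [9] and from Borodin and Kopecká [4]. The counterexample uses a slowly turning path, as in Hundal [12]. Steering an orbit by many small steps of three operators is in the spirit of [14, 15].

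## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t^+=\max\{t,0\}$. For a set $I$ of integers, $\epsilon(I)=\sum_{n\in I}\epsilon_n$.

**Assumption 2.1.** The data in (1.1) satisfy the following.

1. The bifunctions $\mathcal F$ on $\mathcal C\times\mathcal C$ and $\mathcal F_1,\dots,\mathcal F_N$ on $\mathcal Q\times\mathcal Q$ vanish on the diagonal and are monotone. They are upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.
2. Each $\mathcal A_i:\mathcal H_1\to\mathcal H_2$ is bounded and linear. Each $\mathcal B_k:\mathcal H_1\to\mathcal H_1$ is $\alpha_k$-inverse strongly monotone, and each $\mathcal M_k$ is maximal monotone on $\mathcal H_1$.
3. The nonexpansive mappings $\mathcal S_n:\mathcal H_1\to\mathcal H_1$ converge uniformly on bounded sets to a mapping $\mathcal S$ with $Fix(\mathcal S)=\bigcap_nFix(\mathcal S_n)$.
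4. The mapping $f$ is an $\alpha$-contraction of $\mathcal H_1$, and $\mathcal D$ is bounded and linear with $\langle\mathcal Dx,x\rangle\ge\bar\xi\|x\|^2$. Moreover $\xi>0$ and $\kappa:=\bar\xi-\alpha\xi>0$.
5. The set $\Omega=\bigcap_{i=1}^N\Omega_i$ is nonempty, where
$$\Omega_i=EP(\mathcal F)\cap\mathcal A_i^{-1}EP(\mathcal F_i)\cap\bigcap_kI(\mathcal B_k,\mathcal M_k)\cap Fix(\mathcal S).$$

The conditions on the parameters are:

- **(C1)** $\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$.
- **(C2)** $\gamma>0$, $\gamma\max_i\|\mathcal A_i\|^2<2$, $\inf_nr_n>0$, and $0<\inf_n\lambda_{k,n}\le\sup_n\lambda_{k,n}<2\alpha_k$.
- **(C3)** $\sigma_n\ge0$ and $\sup_n\sigma_n<1$. Either $\inf_n\sigma_n>0$, or $\mathcal S_n=I$ for all $n$.

**Lemma 2.2** ([7]). *Let $\mathcal F$ be as in Assumption 2.1 and let $r>0$. For each $x$ there is a unique $z=\mathcal T_r^{\mathcal F}x\in\mathcal C$ such that $\mathcal F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in\mathcal C$. The mapping $\mathcal T_r^{\mathcal F}$ is firmly nonexpansive, and $Fix(\mathcal T_r^{\mathcal F})=EP(\mathcal F)$.*

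We also use the following facts from [3]. A mapping $G=(1-\theta)I+\theta G'$, with $G'$ nonexpansive and $0<\theta<1$, is called $\theta$-*averaged*. It satisfies
$$\|Gx-p\|^2\le\|x-p\|^2-\tfrac{1-\theta}{\theta}\|x-Gx\|^2\qquad(p\in Fix(G)).\tag{2.1}$$
A composition of averaged mappings is averaged, with a constant determined by those of its factors. If $\mathcal B$ is $a$-inverse strongly monotone and $0<\lambda<2a$, then $I-\lambda\mathcal B$ is $\lambda/(2a)$-averaged. Finally, if $G$ is nonexpansive, $x_j\rightharpoonup x$ and $x_j-Gx_j\to0$, then $Gx=x$ (demiclosedness).

The sets $\Omega_i$ are closed and convex, and $\mathcal D-\xi f$ is Lipschitz and $\kappa$-strongly monotone. Hence there is a unique $q\in\Omega$ such that
$$\langle u,p-q\rangle\le0\quad\text{for all }p\in\Omega,\qquad\text{where }u=\xi f(q)-\mathcal Dq.\tag{2.2}$$
Let $V_n$ be the mapping that takes $z_n$ to $\mathcal S_n\bar z_n$ in (1.1).

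**Lemma 2.3.** *Let Assumption 2.1, (C2) and (C3) hold.*

1. *The mapping $V_n$ is nonexpansive and fixes every $p\in\Omega_{i_n}$. There is $c_0>0$ such that, for all $n$, all $x$ and all such $p$,*
$$\|\sigma_nx+(1-\sigma_n)V_nx-p\|^2\le\|x-p\|^2-c_0\|x-V_nx\|^2.$$
2. *If $n_j\to\infty$, $i_{n_j}=i$, $x_j\rightharpoonup x$ and $x_j-V_{n_j}x_j\to0$, then $x\in\Omega_i$.*

*Proof.* Regard each forward–backward mapping as a single factor of $V_n$. By (C2), all factors other than $\mathcal S_n$ are averaged, uniformly in $n$. All factors fix $\Omega_{i_n}$ pointwise. If $\inf\sigma_n>0$, apply (2.1) to $\sigma_nI+(1-\sigma_n)V_n$. If $\mathcal S_n=I$, apply it to $V_n$ and use convexity. This proves (1).

In (2) we have $\|x_j-q\|^2-\|V_{n_j}x_j-q\|^2\to0$. Applying (2.1) to the successive factors gives $x_j-Gx_j\to0$ for each averaged factor $G$ of $V_{n_j}$. It follows that $x_j-\mathcal S_{n_j}x_j\to0$, and so $x_j-\mathcal Sx_j\to0$. For $v_j=(I-\mathcal T^{\mathcal F_i}_{r_{n_j}})\mathcal A_ix_j$, firm nonexpansiveness gives $\|v_j\|^2\le\langle\mathcal A_i^*v_j,x_j-q\rangle\to0$.

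Now let $a$ and $b$ be the residuals, at one point, of a resolvent or a forward–backward mapping with parameters $s\le t$. Monotonicity gives $\langle a/s-b/t,b-a\rangle\ge0$. Hence $(\|a\|-\|b\|)(\|a\|/s-\|b\|/t)\le0$, which forces $\|a\|\le\|b\|$. We may therefore replace the parameters by their positive infima, and demiclosedness gives $x\in\Omega_i$. □

**Lemma 2.4.** *Let $K_1,\dots,K_N$ be closed subsets of a Hilbert space. Let $y_1,\dots,y_N$ be continuous curves on $[a,b]$ whose lengths have sum at most $\Lambda$, and let $w-\sum_iy_i$ be constant. Suppose that, for every $i$,*

1. *$y_i$ is constant on each interval on which $w$ takes no value in $K_i$;*
2. *$\langle y_i(t)-y_i(s),p\rangle\ge0$ whenever $s\le t$ and $p\in K_i$.*

*Then $\|w\|$ is nondecreasing. If $\|w(b)\|^2-\|w(a)\|^2\le\mu$, then $\operatorname{diam}w([a,b])\le D_N(\mu,\Lambda)$, where*
$$D_0=0,\qquad D_k=(\mu+2\Lambda D_{k-1})^{1/2}.$$
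*In particular, for fixed $\Lambda$ this bound tends to zero with $\mu$.*

*Proof.* Put $A_i=w^{-1}(K_i)$, a closed set. We have
$$\|w(t)\|^2-\|w(s)\|^2=2\sum_i\int_s^t\langle w,dy_i\rangle.$$
In a Riemann–Stieltjes sum for the $i$-th integral, cells that miss $A_i$ contribute nothing. In the other cells choose the tag in $A_i$. By (2), every term is then nonnegative. Thus $\|w\|$ is nondecreasing.

We show by induction that $\|w(t)-w(s)\|\le D_k$ whenever the open interval $(s,t)$ meets at most $k$ of the sets $A_i$. For $k=0$ this follows from (1).

Let $k\ge1$. For each $i$ such that $A_i$ meets $(s,t)$, put $s_i=\inf(A_i\cap(s,t))\in A_i$. The interval $(s,s_i)$ meets at most $k-1$ of the sets, so $\|w(s_i)-w(s)\|\le D_{k-1}$. Summing over these $i$ and using (2) with $p=w(s_i)$, we get
$$
\begin{aligned}
\|w(t)-w(s)\|^2&=\|w(t)\|^2-\|w(s)\|^2-2\sum_i\langle y_i(t)-y_i(s),w(s)\rangle\\
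&\le\mu+2\sum_i\langle y_i(t)-y_i(s),w(s_i)-w(s)\rangle\le\mu+2\Lambda D_{k-1}.\qquad\square
\end{aligned}
$$

## 3. Main Result

**Theorem 3.1.** *Let Assumption 2.1 and (C1)–(C3) hold, and let $(\epsilon_n)$ be nonincreasing. Suppose that the control has delay $(g_n)$ with*
$$\sup_n\epsilon_ng_n^2<\infty.$$
*Then, for every $z_1\in\mathcal H_1$, the sequence (1.1) converges strongly to the solution $q$ of (2.2).*

*Proof.* Put
$$d_n=\|z_n-q\|^2,\quad\delta_n=\|z_n-V_nz_n\|,\quad h_n=\langle u,z_n-q\rangle,\quad b_n=z_{n+1}-z_n.$$
The letter $C$ denotes constants that depend only on the data, the parameters and $z_1$.

**Step 1.** *The sequence $(z_n)$ is bounded.*

Write $z_{n+1}=\hat z_n+\epsilon_ne_n$, where $\hat z_n=\sigma_nz_n+(1-\sigma_n)V_nz_n$ and $e_n=\xi f(z_n)-\mathcal DV_nz_n$. Then $\|e_n\|\le C(1+\sqrt{d_n})$. Both $\hat z_n$ and $V_nz_n$ are within $\delta_n$ of $z_n$, so strong monotonicity gives
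$$\langle e_n,\hat z_n-q\rangle\le-\kappa d_n+h_n+C\delta_n(1+\sqrt{d_n}).$$
Expand $d_{n+1}$, and apply Lemma 2.3(1) and Young's inequality. This yields
$$d_{n+1}\le(1-2\kappa\epsilon_n)d_n-\tfrac{c_0}2\delta_n^2+2\epsilon_nh_n+C\epsilon_n^2(1+d_n).\tag{3.1}$$
Since $2h_n\le\frac\kappa2d_n+\frac2\kappa\|u\|^2$, we have $d_{n+1}\le(1-\kappa\epsilon_n)d_n+C\epsilon_n$ for large $n$. Hence $d_n\le R^2$ for some $R$.

**Step 2.** *It suffices to prove that*
$$\sum_{k\in I}\epsilon_kh_k^+\to0\quad\text{as }\min I\to\infty,\text{ over intervals }I\text{ with }\epsilon(I)\le2.\tag{3.2}$$

Divide $\mathbb N$ into intervals $[k_j,k_{j+1})$ of weight between $1$ and $2$. By (3.1) and (3.2), $d_{k_{j+1}}\le e^{-2\kappa}d_{k_j}+o(1)$, and $d_k\le d_{k_j}+o(1)$ inside the $j$-th interval. Thus $d_n\to0$.

**Step 3.** *Estimates for single steps.*

By (3.1), we can choose $C_0$ such that
$$\Delta_n:=d_n-d_{n+1}+C_0\epsilon_n\ge\tfrac{c_0}2\delta_n^2+\epsilon_n.$$
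Write $\Delta(I)=\sum_{n\in I}\Delta_n$. For every $n$ and every interval $I$,
$$\delta_n^2+\|b_n\|^2\le C\Delta_n,\qquad\Delta(I)\le R^2+C_0\epsilon(I).\tag{3.3}$$
If $p\in\Omega_{i_n}$, then Lemma 2.3(1) gives
$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2+C_p\epsilon_n,\tag{3.4}$$
with $C_p$ independent of $n$. Therefore
$$2\langle b_n,p-q\rangle=d_{n+1}-d_n-\|z_{n+1}-p\|^2+\|z_n-p\|^2\ge-(1+C_p)\Delta_n.\tag{3.5}$$
Steps 1–3 use neither the delay nor the monotonicity of $(\epsilon_n)$.

**Step 4.** *Division into blocks.*

Let $\Gamma=\sup_ng_n\epsilon_n^{1/2}$ and fix $\eta\in(0,1)$. For an integer $m$ chosen below, divide $\mathbb N$ into consecutive blocks
$$J=[n,n+m\ell),\qquad\ell=\lceil2\Gamma\epsilon_n^{-1/2}\rceil.$$
Then $\ell^2\epsilon_n\le(2\Gamma+1)^2$ and $\epsilon(J)\le m(2\Gamma+1)\epsilon_n^{1/2}\to0$.

Call $J$ *steep* if $\epsilon_{n+m\ell}<\epsilon_n/4$, *costly* if $\Delta(J)>\epsilon(J)/\eta$, and *good* if it is neither. The steep blocks have finite total weight, because $\epsilon_n^{1/2}$ is at least halved from one steep block to the next.

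In a good block we have $g_k\le\ell$ for all $k\in J$. By (3.3), we also have
$$\ell\sum_{k\in J}\|b_k\|^2\le\Lambda^2m,\tag{3.6}$$
where $\Lambda$ depends on $\eta$ and $\Gamma$ but not on $m$ or $J$.

Put $K_i=\Omega_i-q$. There is $\rho>0$ such that
$$\|x\|\le R\ \text{ and }\ \max_i\operatorname{dist}(x,K_i)\le\rho\quad\Longrightarrow\quad\langle u,x\rangle\le\eta.\tag{3.7}$$
Otherwise a weak cluster point of counterexamples would contradict (2.2). Choose $\mu>0$ with $D_N(\mu,\Lambda/\eta)\le\rho$, and then choose $m\ge R^2/(\mu\eta)$.

**Step 5.** *Along good blocks tending to infinity,*
$$\limsup\frac1{|J|}\sum_{k\in J}h_k^+\le(1+2R\|u\|)\eta.\tag{3.8}$$

Take a sequence of good blocks that realizes the upper limit. Along it, $\ell\to\infty$ and $\Delta(J)\to0$. For $t\in[0,m]$, define
$$w^J(t)=z_{n+\lfloor t\ell\rfloor}-q,\qquad y_i^J(t)=\sum_{\substack{n\le k<n+\lfloor t\ell\rfloor\\ i_k=i}}b_k.$$
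By (3.6), the variations of the $y_i^J$ on $[s,t]$ have sum at most $\Lambda\sqrt{m(t-s+1/\ell)}$.

A diagonal argument gives a subsequence along which $w^J(t)\rightharpoonup w(t)$ and $y_i^J(t)\rightharpoonup y_i(t)$ for every $t$. The limits are continuous, $\|w\|\le R$, and $w=w(0)+\sum_iy_i$. The lengths of the $y_i$ have sum at most $\Lambda m$. Moreover, $w^J(t_J)\rightharpoonup w(t)$ whenever $t_J\to t$.

Suppose that, along a further subsequence, the index $i$ is used at a step $k_J\in J$ with $(k_J-n)/\ell\to t$. Then $w(t)\in K_i$, by (3.3) and Lemma 2.3(2). This has two consequences. First, hypothesis (1) of Lemma 2.4 holds. Second, since $g_k\le\ell$, the curve $w$ meets every $K_i$ on each of the intervals $[0,1],\dots,[m-1,m]$. Hypothesis (2) of Lemma 2.4 follows by summing (3.5).

Thus $\|w\|^2$ is nondecreasing. It increases by more than $\mu$ on at most $R^2/\mu\le\eta m$ of the unit intervals. The lengths of the $y_i$ have sum greater than $\Lambda/\eta$ on at most $\eta m$ of them. On every remaining unit interval, the image of $w$ has diameter at most $\rho$ and meets every $K_i$. There $\langle u,w\rangle\le\eta$, by (3.7). Hence
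$$\frac1m\int_0^m\langle u,w(t)\rangle^+dt\le\eta+2\eta R\|u\|,$$
and dominated convergence gives (3.8).

**Step 6.** *Conclusion.*

The weights in a good block differ by a factor of at most $4$. Hence $\sum_{k\in J}\epsilon_kh_k^+\le C\eta\,\epsilon(J)$ for all sufficiently late good blocks.

Let $I$ be a late interval with $\epsilon(I)\le2$. The blocks that meet $I$ form an interval of weight at most $3$. The steep ones have weight $o(1)$. By (3.3), the costly ones have weight at most $\eta(R^2+3C_0)$. Therefore $\sum_{k\in I}\epsilon_kh_k^+\le C\eta+o(1)$. As $\eta$ is arbitrary, (3.2) follows. □

Two problems allow much longer delays. A *run* is a maximal interval on which the control is constant.

**Theorem 3.2.** *Let Assumption 2.1 and (C1)–(C3) hold with $N=2$. Suppose that both indices occur infinitely often and that the weights $\epsilon(J)$ of the successive runs tend to zero. Then (1.1) converges strongly to $q$.*

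*Proof.* We use Steps 1–3 above. Let $X$ be the closed linear span of $q$ and the $z_n$, and let $(p_j)$ be dense in $\Omega\cap X$. By (3.4), the numbers
$$\Delta_n^j=\|z_n-p_j\|^2-\|z_{n+1}-p_j\|^2+C_{p_j}\epsilon_n$$
are nonnegative. For each $j$, their sums over intervals of weight at most $3$ are bounded. Choose $\nu_j>0$ so small that the same is true of $\tilde\Delta_n=\Delta_n+\sum_j\nu_j\Delta_n^j$. Define the *cost* of a run as the sum of $\tilde\Delta_n$ over the run and the next step.

Consider a sequence of runs that tend to infinity and whose costs tend to zero. Choose a step $k$ in each, and let $k'$ be the last step of that run. Along a subsequence the runs have the same index $i$, and $z_k\rightharpoonup x$, $z_{k'}\rightharpoonup x'$.

By (3.3) and Lemma 2.3(2), $x\in\Omega_i$. Also $x'\in\Omega\cap X$, because $z_{k'+1}\rightharpoonup x'$ and step $k'+1$ uses the other index. Summing (3.5) gives $\langle x'-x,x-q\rangle\ge0$.

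For $p=q$ and for each $p=p_j$, we have $\|z_k-p\|^2-\|z_{k'}-p\|^2\to0$. Hence $\langle x'-x,p_j-q\rangle=0$ for all $j$, and by density $\langle x'-x,x'-q\rangle=0$. Subtracting gives $\|x'-x\|^2\le0$. So $x\in\Omega$ and $\lim h_k\le0$.

It follows that for each $\eta>0$ there is $\delta>0$ such that $h_k\le\eta$ throughout every sufficiently late run of cost at most $\delta$. A late interval of weight at most $2$ meets at most $C/\delta$ other runs, each of weight $o(1)$. This proves (3.2). □

The next theorem is proved in Section 4.

**Theorem 3.3.** *Let $N\ge3$. Let $(\epsilon_n)$ be nonincreasing and satisfy (C1). Suppose that $(n\epsilon_n)$ and the integers $g_n\ge N$ are nondecreasing, and that*
$$\sup_n\epsilon_ng_n^2=\infty.$$
*Fix $\gamma\in(0,2)$, a sequence $(r_n)$ in a compact subset of $(0,\infty)$, and $\sigma_n\ge0$ with $\sup\sigma_n<1$. Take*
$$\mathcal H_1=\mathcal H_2=\mathcal C=\mathcal Q=\ell^2,\qquad\mathcal A_i=\mathcal S_n=\mathcal D=I,\qquad\mathcal F=0,\qquad\mathcal B_k=\mathcal M_k=0,\qquad\xi=1.$$
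*Then there are bifunctions $\mathcal F_i$ and a constant mapping $f$ satisfying Assumption 2.1, and a control with delay $(g_n)$, such that (1.1) does not converge weakly for any starting point.*

**Corollary 3.4.** *Let $(\epsilon_n)$ be nonincreasing and satisfy (C1), and let $(n\epsilon_n)$ and the integers $g_n\ge N$ be nondecreasing. The scheme (1.1) converges strongly to $q$ for all data, parameters and starting points allowed by Assumption 2.1, (C2) and (C3), and for all controls with delay $(g_n)$, if and only if*
$$\epsilon_ng_n\to0\quad\text{when }N=2,\qquad\qquad\sup_n\epsilon_ng_n^2<\infty\quad\text{when }N\ge3.$$

*Proof.* For $N\ge3$, combine Theorems 3.1 and 3.3. For $N=2$, a run that begins at $n$ has weight at most $\epsilon_ng_n$, so Theorem 3.2 gives sufficiency.

For necessity when $N=2$, use the data of Theorem 3.3 on $\mathbb R$, with $\sigma_n=0$, $f\equiv1$, $\mathcal F_1=0$ and $\mathcal F_2(x,y)=x(y-x)$. Then $q=0$. Choose a rapidly increasing sequence of integers $n$ with $g_n\ge6$ along which $\epsilon_ng_n$ is bounded away from zero. Let $i_k=1$ if $k$ is odd or lies in one of the intervals $(n,n+\min\{g_n/3,n\}]$, and let $i_k=2$ otherwise.

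This control has delay $(g_n)$. The weights of the exceptional intervals are bounded away from zero, since $\epsilon_k\ge\epsilon_n/2$ on them and $n\epsilon_n\ge\epsilon_1$. On these intervals $1-z_{k+1}=(1-\epsilon_k)(1-z_k)$. Hence $z_k\not\to0$. □

**Corollary 3.5.** *Under the assumptions on $(\epsilon_n)$ and $(g_n)$ in Corollary 3.4, the same conditions characterize strong convergence of Halpern's iteration*
$$z_{n+1}=\epsilon_nv+(1-\epsilon_n)T_{i_n}z_n$$
*to the common fixed point nearest to $v$, for all $v$ and $z_1$, all controls with delay $(g_n)$, and all families of $N$ firmly nonexpansive mappings of a Hilbert space that have a common fixed point.*

*For $\epsilon_n=(n+1)^{-a}$ with $0<a\le1$, the conditions are $g_n=o(n^a)$ when $N=2$ and $g_n=O(n^{a/2})$ when $N\ge3$.*

*Proof.* The sufficiency proofs use only the properties in Lemma 2.3, which hold for $V_n=T_{i_n}$, $\Omega_i=Fix(T_i)$ and $\sigma_n=0$. For necessity, take $\gamma=r_n=1$ and $\sigma_n=0$ in the counterexamples. □

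## 4. Illustration of Sharpness

We construct closed curves on a sphere along which three monotone operators move a point with almost no loss of norm. A window of $g_n$ steps follows such a curve with an error of order $1/g_n$. In the same window the viscosity term contributes an amount of order $\epsilon_ng_n$, which prevails when $\epsilon_ng_n^2$ is large.

All congruences in this section are modulo $3$.

**Lemma 4.1.** *There are a separable Hilbert space $E$, vectors $w_0=0,w_1,w_2,\dots$ in its closed unit ball, and mutually orthogonal vectors $w_1^*,w_2^*,\dots\in E$ such that:*

- (a) *$\langle w_{k+1}-w_k,w_l\rangle\ge0$ whenever $l\equiv k$ or $l\equiv k+1$;*
- (b) *$\langle w_k,w_l\rangle\ge0$ for all $k,l$, and for each $k$ this product vanishes for all large $l$;*
- (c) *$\langle w_k^*,w_l\rangle=\delta_{kl}$.*

*Proof.* **Step 1.** *A slowly turning polygon.*

The function $\psi(s)=\sqrt{3/2}\,(1-|s|)^+$ has $\|\psi\|=1$ and $\|\psi'\|^2=3$ in $L^2(\mathbb R)$. Its autocorrelation $\chi(t)=\langle\psi,\psi(\cdot-t)\rangle$ is nonnegative and nonincreasing on $[0,\infty)$. It vanishes for $t\ge2$ and satisfies $\chi(t)\ge1-\frac32t^2$.

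Let $\psi_m$ be the translate of $\psi$ by $1+\frac12+\dots+\frac1m$. Put
$$\theta_m=1+\frac3{(m+1)^2},\qquad\rho_m=\prod_{j<m}\theta_j^2,\qquad a_m=\rho_m\psi_m,\qquad a_m'=\theta_m\rho_m\psi_{m+1},$$
and let $\Sigma_m=[a_m,a_m']$ and $a_0'=0$. The segments $\Sigma_m$ are uniformly bounded, and $\theta_m\chi(1/(m+1))>1$. Hence:

- (P1) Points of the segments have nonnegative inner products. For each $m$, $\Sigma_m\perp\Sigma_{m'}$ for all large $m'$.
- (P2) $\langle a_m'-a_m,x\rangle\ge0$ for $x\in\Sigma_{m'}$ with $m'\ge m$, and the inequality is strict when $m'=m$.
- (P3) $a_m-a_{m-1}'$ is a positive multiple of $\psi_m$.

By compactness there is $\kappa_m>0$ such that each $x\in\Sigma_m$ has inner product at least $\kappa_m$ with $a_m'-a_m$, with $a_m-a_{m-1}'$, with $a_{m+1}-a_m'$, and with every point of $\Sigma_m$.

**Step 2.** *The vectors.*

We define $w_k=(W_k,v_k)\in L^2(\mathbb R)\oplus\ell^2$ in stages, starting from $W_0=0$ and $v_0=0$. Suppose that the stages before the $m$-th have used the indices $1,\dots,K$, and that $v_1,\dots,v_K$ are linearly independent. Stage $m$ uses the indices $I_m=\{K+1,\dots,K+1+n\}$, where $n>K+1$ will be large. For $k\in I_m$, put
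$$s_k=\frac{k-K-1}n,\qquad W_k=a_m+s_k(a_m'-a_m).$$

Define $\tau:\mathbb Z\to[0,1]$ to be constant on each triple $\{3r-1,3r,3r+1\}$. Its value there is $0$ if $3r\le K+1$, and $\min\{3r/n,1\}$ otherwise. For $0\le l\le K$, put
$$W_{k,l}=a_m+\tau(k-l)(a_m'-a_m)\in\Sigma_m.$$
If $1\le l\le K$, then $|\tau(k-l)-s_k|\le(K+1)/n$, and $W_{k,l}=W_k$ for the first and last $k\in I_m$.

Let $\pi_k$ be the vector in the span of $v_1,\dots,v_K$ with $\langle\pi_k,v_l\rangle=\langle W_{k,l}-W_k,W_l\rangle$ for $1\le l\le K$. Let $v_k$ be $\pi_k$ plus $1/n$ times the $k$-th coordinate vector of $\ell^2$. Linear independence is preserved, and
$$\langle w_k,w_l\rangle=\langle W_{k,l},W_l\rangle\qquad(k\in I_m,\ 0\le l\le K).\tag{4.1}$$
Also $\|v_k\|=O(1/n)$, so
$$\langle w_k,w_l\rangle=\langle W_k,W_l\rangle+O(n^{-2})\qquad(k,l\in I_m).\tag{4.2}$$
The implied constants depend only on the earlier stages.

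**Step 3.** *Verification of* (a).

Let $l\in I_m$, with $l\equiv k$ or $l\equiv k+1$. Then $k-l$ and $k+1-l$ lie in one triple, and so do their negatives. Put $G=\langle w_{k+1}-w_k,w_l\rangle$. There are five cases.

- Both $k$ and $k+1$ precede $I_m$. Then $W_{l,k}=W_{l,k+1}$, so $G=\langle W_{k+1}-W_k,W_{l,k}\rangle\ge0$ by (4.1) and (P1)–(P3).
- Both follow $I_m$. If they belong to one stage, then $G=0$ by (4.1). Otherwise $G=\langle a_{j+1}-a_j',W_l\rangle\ge0$ for some $j$.
- Both lie in $I_m$. Then $G\ge\kappa_m/n-O(n^{-2})$ by (4.2).
- Only $k+1$ lies in $I_m$. Then $G=\langle a_m-a_{m-1}',W_l\rangle+O(1/n)\ge\kappa_m-O(1/n)$.
- Only $k$ lies in $I_m$. Then $G=\langle a_{m+1}-a_m',W_l\rangle+O(n^{-2})\ge\kappa_m-O(n^{-2})$.

Choose $n$ so large that $G>0$ in the last three cases, the products (4.2) are positive, and $\|v_k\|\le1$. Then (a) holds, and (b) follows from (4.1) and (P1).

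**Step 4.** *Property* (c).

We have just seen that $\langle w_{k+1}-w_k,w_k\rangle>0$ for $k\ge1$. Add to each such $w_k$ a small positive multiple of a new unit vector, orthogonal to everything else. Only the products $\langle w_k,w_k\rangle$ change, so (a) and (b) persist. Rescale the sequence into the unit ball, and let $w_k^*$ be the appropriate multiple of the $k$-th new vector. □

By a *rotation arc* we mean a curve $x(t)=e^{tB}x(0)$ on a compact interval, where $B$ is skew-adjoint and of finite rank. On such an arc,
$$\langle\dot x(s),x(t)\rangle+\langle\dot x(t),x(s)\rangle=0.\tag{4.3}$$

**Lemma 4.2.** *Let $X,Y,Y'$ be mutually orthogonal subspaces with $\dim Y=\dim Y'=2$. Let $p\ne p'$ lie in $X$, let $y\in Y$ and $y'\in Y'$, and suppose that $\|p+y\|=\|p'+y'\|$. Then a rotation arc in $X\oplus Y\oplus Y'$ joins $p+y$ to $p'+y'$, and its $X$-component moves monotonically along $[p,p']$.*

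*Proof.* Reversing time if necessary, assume that $\|p'\|\ge\|p\|$. Let $e$ be the unit vector along $p'-p$, and put $a=\langle p,e\rangle$ and $b=\langle p',e\rangle$. Then $|a|\le b$ and $b^2-a^2=\|y\|^2-\|y'\|^2$.

Choose an orthonormal basis $e',e''$ of $Y$ such that $y=\sqrt{b^2-a^2}\,e'+\|y'\|e''$. Rotate $ae+\sqrt{b^2-a^2}\,e'$ to $be$ through an angle of at most $\pi$. At the same time rotate $\|y'\|e''$ to $y'$. The two planes of rotation are orthogonal. □

**Lemma 4.3.** *In a separable Hilbert space containing $E$, there are periodic curves $x_1,x_2,\dots$ on the sphere of radius $3$, with periods $\tau_j$, that have the following properties. Each period consists of finitely many rotation arcs coloured $0$, $1$ or $2$, and all three colours occur. If $x,x'$ lie on arcs of the same colour, with velocities $\dot x,\dot x'$, then:*

1. *$\langle\dot x,x'\rangle+\langle\dot x',x\rangle\ge0$ if they lie on the same curve;*
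2. *$\langle\dot x,x'\rangle\ge0$ and $\langle x,x'\rangle\le3$ if $x'$ lies on a later curve than $x$.*

*In addition:*

3. *$\langle x_j,w_1\rangle\ge0$ everywhere, and $\langle x_j,w_1\rangle\ge\|w_1\|^2$ on an arc that occupies at least half of the period;*
4. *$x_j(\tau_j)\rightharpoonup0$, and $x_j(s_j)\rightharpoonup w_1$ for some $s_j\in(0,\tau_j)$.*

*Proof.* **Step 1.** *A closed path.*

Fix $L\equiv0$ with $L\ge6$ and $w_L\perp w_1$. By Lemma 4.1(b), the set
$$Z_L=\{k\not\equiv0:\langle w_k,w_L\rangle\ne0\}$$
is finite. Enlarge $E$ to a space $X$ by adjoining orthonormal vectors $\omega$ and $e_k$, for $0<k<L$ with $k\not\equiv0$. Put $e_k=0$ when $k\equiv0$. For $c=1,2$, define
$$\phi_c=\sum_{k\in Z_L,\ k\equiv c}w_k^*+\sum_{0<k<L,\ k\equiv c}e_k,\qquad\phi=\phi_1+\phi_2,\qquad v=\phi-w_L.$$
The vectors $\phi_1,\phi_2,w_L,\omega$ are mutually orthogonal. For $k\not\equiv0$,
$$\langle v,w_k\rangle\ge0,\qquad\text{and}\qquad\langle v,w_k+e_k\rangle\ge1\ \text{ if }k<L.\tag{4.4}$$

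Choose an integer $\nu\ge\|\phi\|^2$. For $0\le r\le\nu$, put $P_r=(1-r/\nu)w_L+\zeta_r\omega$, where $\zeta_r>0$ is determined by
$$\|P_r\|^2=\|w_L\|^2+1+r\|\phi\|^2/\nu^2.$$
Then $\|P_r\|^2\le3$ and $1=\zeta_0\le\zeta_r\le\sqrt3$.

The *outward part* of the path is the polygon with vertices
$$p_0=\zeta_\nu\omega,\quad p_1=w_1+e_1+\zeta_\nu\omega,\quad p_k=w_k+e_k\ \ (2\le k<L),\quad p_L=w_L+\omega.$$
The edge $[p_k,p_{k+1}]$ has colour $k\bmod3$.

The *return part* leads from $P_0=p_L$ to $P_\nu=p_0$. For each $r<\nu$ it has three edges, with the colours indicated:
$$P_r\ \xrightarrow{\ 0\ }\ P_r-\phi_2/\nu\ \xrightarrow{\ 2\ }\ P_r-\phi/\nu\ \xrightarrow{\ 1\ }\ P_{r+1}.$$
The first two edges are straight. The endpoints of the third have equal norms and differ by $v/\nu+(\zeta_{r+1}-\zeta_r)\omega$. Both satisfy $\langle p,v\rangle\le0$ and $\langle p,\omega\rangle\ge1$. They are therefore joined by a circular arc of the flow
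$$\dot p=\langle p,\omega\rangle v-\langle p,v\rangle\omega\tag{4.5}$$
on which these two inequalities persist. We take this arc as the third edge.

All points of the path have norm less than $3$ and a nonnegative $\omega$-coordinate. Adjacent edges have different colours.

**Step 2.** *Lifting to the sphere.*

Give each vertex its own new orthogonal plane, and add a vector of that plane to bring the norm of the vertex to $3$. Lift the straight edges by Lemma 4.2. Lift each circular edge by rotating the added vector of its first vertex to that of its last vertex, in the same time. We obtain a closed curve made of rotation arcs.

On a single arc, (1) is (4.3). Distinct arcs of the same colour share no vertex, so only their $X$-components contribute to (1). On a straight edge, the $X$-component of the velocity is a nonnegative multiple of the direction of the edge.

**Step 3.** *Verification of* (1).

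Take two distinct outward edges of the same colour. They involve different vectors $e_k$. The $\omega$-coordinate decreases only on $[p_1,p_2]$, and it vanishes on the other outward edges of colour $1$. By Lemma 4.1(a), the direction of either edge has nonnegative inner product with the points of the other. It remains to treat pairs that involve a return edge.

*Colour 0.* The outward directions are $w_{k+1}-w_k+e_{k+1}$ with $k\equiv0$. They are orthogonal to $\phi_2$ and $\omega$, and have nonnegative product with $w_L$. Hence they have nonnegative product with the return points $P_r-s\phi_2$, where $s\ge0$. The return direction $-\phi_2$ is orthogonal to the outward points of this colour, and has nonnegative product with the return points.

*Colour 2.* The outward directions are $w_{k+1}-w_k-e_k$ with $k\equiv2$, plus $\omega$ if $k=L-1$. They are orthogonal to $\phi_1$, and have nonnegative products with $w_L$, $\omega$ and $-\phi_2$. Hence they have nonnegative product with the return points $P_r-\phi_2/\nu-s\phi_1$. The return direction $-\phi_1$ is orthogonal to the outward points of this colour, and has nonnegative product with the return points.

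*Colour 1.* Any two return edges follow the same skew-adjoint flow (4.5), so (1) holds with equality. If $x$ lies on a return arc and $x'$ on an outward arc, then $\langle\dot x,x'\rangle\ge1$ by (4.4) and (4.5). Slow down the outward arcs of colour $1$ until their speed is at most $1/3$. Then $\langle\dot x',x\rangle\ge-1$, and (1) follows.

Slowing these arcs does not affect the other cases. Slow the arc over $[p_1,p_2]$ further, until it occupies at least half of the period. Then (3) follows from Lemma 4.1(a) and (b), because the return part is orthogonal to $w_1$.

**Step 4.** *The sequence of curves.*

Let $x_j$ be the curve for $L=L_j$, with the spaces adjoined to $E$ mutually orthogonal for different $j$. Choose $L_{j+1}$ so large that $w_{L_{j+1}}\perp w_k$ for all $k\le\max(Z_{L_j}\cup\{L_j\})$.

Only $E$-components contribute to (2). Their norms are at most $\sqrt3$, which gives the second inequality in (2).

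The $E$-component of a velocity of colour $c$ has nonnegative product with every $w_l$ such that $l\equiv c$ or $l\equiv c+1$. This follows from Lemma 4.1(a) for outward arcs, and from Lemma 4.1(c) and (4.4) for return arcs. Thus the first inequality in (2) holds when $x'$ lies on an outward part.

On the return part of $x_{j'}$, the $E$-component lies in the span of $w_{L_{j'}}$ and the $w_k^*$ with $k\in Z_{L_{j'}}$. By the choice of $L_{j'}$, this span is orthogonal to all earlier curves. This completes (2).

Finally, start each curve at the vertex over $p_0$, and let $s_j$ be the time of the vertex over $p_1$. Their $E$-components are $0$ and $w_1$. Their other components lie in mutually orthogonal spaces for different $j$, which gives (4). □

*Proof of Theorem 3.3.* Identify the space in Lemma 4.3 with $\ell^2$.

**Step 1.** *The bifunctions.*

Let $\beta_j\in(0,1)$ be a decreasing sequence, to be specified in Step 4, such that
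$$\beta_j\tau_j\le1/j,\qquad\beta_{j+1}\sup\|\dot x_{j+1}\|\le\beta_j^2.\tag{4.6}$$
For a colour $c$, consider the pair $(0,0)$ together with all pairs $(x,\beta_j^2x-\beta_j\dot x)$, where $x$ lies on an arc of $x_j$ of colour $c$.

This set is monotone. Against $(0,0)$, the relevant product is $9\beta_j^2$. For two other pairs, with parameters $\beta\ge\beta'$, the product is
$$\beta\langle\dot x,x'\rangle+\beta'\langle\dot x',x\rangle+(\beta^2+\beta'^2)(9-\langle x,x'\rangle).$$
On one curve this is nonnegative by Lemma 4.3(1). On different curves it is at least $-3\beta^2+6\beta^2$, by Lemma 4.3(2) and (4.6).

Let $\mathcal G_c$ be a maximal monotone extension of this set. By Minty's theorem [3], its resolvent is firmly nonexpansive and everywhere defined. For $i\equiv c$, put
$$\mathcal F_i(x,y)=\langle x-\mathcal J_{\mathcal G_c,1}x,\,y-x\rangle.$$
These bifunctions satisfy Assumption 2.1, and $EP(\mathcal F_i)=\mathcal G_c^{-1}(0)\ni0$. Since $\mathcal T_r^{\mathcal F_i}=(I+r(I-\mathcal J_{\mathcal G_c,1}))^{-1}$, we have
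$$(I-\mathcal T_r^{\mathcal F_i})(y+(1+r)y^*)=ry^*\qquad(y^*\in\mathcal G_cy).\tag{4.7}$$

**Step 2.** *The solution $q$.*

Let $p\in\Omega$. Monotonicity gives $\langle\dot x_j,p\rangle\ge-\beta_j(9+3\|p\|)$ on every arc of $x_j$. Integrate over $[s_j,\tau_j]$ and let $j\to\infty$. By (4.6) and Lemma 4.3(4), $\langle w_1,p\rangle\le0$.

Take $f\equiv u=\theta w_1$, with $\theta>0$ fixed below. Then $q=0$, and (1.1) becomes
$$z_{n+1}=\epsilon_nu+(1-\epsilon_n)R_nz_n,\qquad R_n=I-\gamma_n(I-\mathcal T_{r_n}^{\mathcal F_{i_n}}),$$
where $\gamma_n=\gamma(1-\sigma_n-\epsilon_n)/(1-\epsilon_n)$. For large $n$, the mapping $R_n$ is nonexpansive and $\mu_n:=\gamma_nr_n$ lies in a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$. We set $\theta=\mu_-/(9\mu_+)$.

**Step 3.** *The control follows the curves.*

Let $n_j\ge N$ be large integers with $n_{j+1}\ge3n_j$, and put $J_j=[2n_j,3n_j)$. Outside these intervals use the cyclic control. On $J_j$, define
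$$t_{2n_j}=0,\qquad t_{n+1}=t_n+\mu_n\beta_j,\qquad\hat x_n=x_j(t_n).$$
While $t_n$ lies on an arc of colour $c$, use the indices $i\equiv c$ in cyclic order. A vertex is assigned to the arc that it begins.

Write $\beta=\beta_j$, and let $M$ bound both $1+r_n$ and $\mu_n$. The implied constants below depend only on $x_j$ and the parameter bounds.

Suppose first that $[t_n,t_n+M\beta]$ lies on one arc. Put $t'=t_n+(1+r_n)\beta$, $y=x_j(t')$ and $y^*=\beta^2y-\beta\dot x_j(t')$. Then $y+(1+r_n)y^*=\hat x_n+O(\beta^2)$. By (4.7) and the nonexpansiveness of $I-\mathcal T_{r_n}^{\mathcal F_{i_n}}$,
$$R_n\hat x_n=\hat x_n+\mu_n\beta\dot x_j(t_n)+O(\beta^2)=\hat x_{n+1}+O(\beta^2).$$
At the other steps, the choice $t'=t_n$ gives an error $O(\beta)$. There are $O(1+n_j\beta)$ such steps, since only a bounded number occur near each passage through a vertex. Hence
$$\sum_{n\in J_j}\|R_n\hat x_n-\hat x_{n+1}\|\le C_j(n_j\beta_j^2+\beta_j),\tag{4.8}$$
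where $C_j\ge1$ does not depend on the choices of $(\beta_j)$, $(n_j)$ or the maximal extensions.

**Step 4.** *Choice of $n_j$ and $\beta_j$.*

Put $\beta_j=(\epsilon_{n_j}/(jC_j))^{1/2}$. With $j$ fixed, let $n_j\to\infty$ along a sequence on which $\epsilon_ng_n^2\to\infty$. Then $\beta_j\to0$ and $g_{n_j}\beta_j\to\infty$. Also $n_j\beta_j\to\infty$, because $n\epsilon_n\ge\epsilon_1$. We can therefore choose the $n_j$ successively so that (4.6) and the following hold.

- (i) $n_j\beta_j\ge1$, and each complete passage along an arc takes at least $N$ steps.
- (ii) $g_{n_j}\ge m_j+2N$, where $m_j=\lceil2\tau_j/(\mu_-\beta_j)\rceil+1$.
- (iii) $\langle\hat x_{n+1},w_1\rangle\ge\|w_1\|^2$ for at least a fraction $\mu_-/(3\mu_+)$ of the $n\in J_j$.

For (iii), note that by Lemma 4.3(3) the lower limit of this fraction, as $n_j\to\infty$, is at least $\mu_-/(2\mu_+)$.

The control has delay $(g_n)$. Indeed, any $m_j$ consecutive steps in $J_j$ cover two periods and so use every index. If the first $N$ steps of a window (1.2) avoid all the $J_j$, they are cyclic. If they meet $J_j$, the window begins after $n_j$ and has length at least $m_j+2N$. It then contains either $m_j$ consecutive steps of $J_j$ or the $N$ cyclic steps that follow $J_j$.

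**Step 5.** *The iterates do not converge strongly to $0$.*

On $J_j$ we have $\epsilon_{n_j}/3\le\epsilon_n\le\epsilon_{n_j}$. Thus $\epsilon(J_j)\ge n_j\epsilon_{n_j}/3\ge\epsilon_1/3$, and the sum in (4.8) is at most $6\epsilon(J_j)/j$. By (iii) and Lemma 4.3(3),
$$\sum_{n\in J_j}\epsilon_n\langle u,\hat x_{n+1}\rangle\ge\theta^2\|w_1\|^2\epsilon(J_j)=\|u\|^2\epsilon(J_j).\tag{4.9}$$

Put $\Phi_n=\|z_n-\hat x_n\|^2-9=\|z_n\|^2-2\langle z_n,\hat x_n\rangle$. The sequence $(z_n)$ is bounded by Step 1 of Theorem 3.1. Convexity and the nonexpansiveness of $R_n$ give
$$\Phi_{n+1}\le(1-\epsilon_n)\Phi_n+\epsilon_n\big(\|u\|^2-2\langle u,\hat x_{n+1}\rangle\big)+C\|R_n\hat x_n-\hat x_{n+1}\|,$$
with $C$ independent of $j$.

If $z_n\to0$, then $\Phi_n\to0$. Summing over $J_j$ and using (4.9), we would obtain
$$o(1)\le(-\|u\|^2+o(1))\,\epsilon(J_j).$$
This is impossible, since $u\ne0$ and $\epsilon(J_j)\ge\epsilon_1/3$.

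**Step 6.** *The iterates do not converge weakly.*

Suppose that $z_n\rightharpoonup z$. The control is cyclic on $[n_j,2n_j)$, and these intervals contain subintervals of weight at most $1$ whose lengths tend to infinity. By (3.3), they contain groups of $N$ consecutive steps on which the sum of the $\Delta_n$ tends to zero. Lemma 2.3(2) gives $z\in\Omega$.

Hence $h_n^+\to0$, and Step 2 of Theorem 3.1 gives $z_n\to0$. This contradicts Step 5. □

**Corollary 4.4.** *There are three firmly nonexpansive mappings of $\ell^2$ with a common fixed point, a control that uses each of them infinitely often, and a starting point for which $z_{n+1}=T_{i_n}z_n$ does not converge weakly.*

*Proof.* Cut each curve of Lemma 4.3 at the vertex over $p_0$, and give the terminal copy of this vertex its own added plane. We obtain open curves from $A_j$ to $B_j$, and the proof of properties (1) and (2) is unchanged. Between consecutive curves insert the quarter circle
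$$B_j\cos t+A_{j+1}\sin t,\qquad0\le t\le\pi/2,$$
with colour $2$.

The enlarged list of curves still satisfies (1) and (2). Indeed, the added planes of $A_j$ and $B_j$ are distinct and are not used by the old arcs of colour $2$. All new inner products between different pieces therefore come from an $\omega$-coordinate. These coordinates lie in $[0,\sqrt3]$, and whenever two pieces of colour $2$ share one, it is nondecreasing on the earlier piece.

Give each piece its own parameter $\beta$, decreasing as in (4.6). Form $\mathcal G_c$ as in Step 1 above, and put $T_c=\mathcal J_{\mathcal G_c,1}$. On an arc of colour $c$,
$$T_cx(t-\beta)=x(t)+O(\beta^2).$$
A suitable positive power of $T_c$ therefore carries the initial point of the arc to within $O(\beta)$ of its final point.

Choose the parameters so small that the sum of all these errors is less than $\|w_1\|/4$. By nonexpansiveness, the orbit of $A_1$ passes within $\|w_1\|/4$ of every vertex in turn. Thus $\langle z_n,w_1\rangle$ is infinitely often at most $\|w_1\|^2/4$, and infinitely often at least $3\|w_1\|^2/4$. □

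## 5. Conclusion

Under (C1)–(C3), with $\epsilon_n$ nonincreasing and with $n\epsilon_n$ and $g_n$ nondecreasing, we have determined which delays guarantee convergence of the viscosity scheme (1.1). The condition is $\epsilon_ng_n\to0$ for two problems and $\sup_n\epsilon_ng_n^2<\infty$ for three or more. The same conditions govern Halpern's iteration for firmly nonexpansive mappings.

Necessity concerns the class of all problems and all controls with a given delay, so a particular problem or control may tolerate more. The counterexample for $N\ge3$ is infinite-dimensional and uses general monotone bifunctions. We have not determined the exact condition when all the mappings are metric projections.
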